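# Observational entropy, sequential measurements, and lost information: sharp dimension-free bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum measurement can destroy information that no later measurement recovers. Buscemi, Schindler, and Šafránek quantified this loss by observational entropy and bounded it from below by a computable quantity $L$. We determine how far their bound can be from the truth, for finite-dimensional systems and when the second measurement may depend on the outcome of the first. Without such feed-forward, no dimension-free converse exists. With it, the largest excess of the lost information over $L$ is $(1+o(1))\,L\ln(1/L)/\ln\ln(1/L)$ as $L\to0$, and $\ln L+3-2\ln 2\pi+o(1)$ as $L\to\infty$. The first asymptotic is attained by a two-outcome measurement of one qubit. The same function gives the optimal bound on the gap between the Umegaki and measured relative entropies in terms of the gap between the Belavkin–Staszewski and Umegaki relative entropies.

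## 1 Introduction

Observational entropy goes back to von Neumann [2] and was developed into a general framework in [3, 4]. It assigns to a state $\rho$ and a measurement $\mathcal C$ an uncertainty $S_{\mathcal C}(\rho)$, which is at least the von Neumann entropy $S(\rho)$. Further measurements can lower this uncertainty, but the disturbance caused by the first one may keep it from reaching $S(\rho)$. Buscemi, Schindler, and Šafránek [1] called the remainder the *lost information*. Their theorem on maximal information gain [1, Theorem 6] bounds it from below by

$$L_{\mathcal C}(\rho):=S_{\mathcal C}(\rho)-S(\rho)-\sum_i p_i\,D(\rho_i\|u_i).\tag{1}$$

Here $p_i$ are the outcome probabilities, and $\rho_i,u_i$ are the post-measurement states of $\rho$ and of the maximally mixed state.

We ask how much this bound can be improved. Let $I_{\mathcal C}(\rho)$ be the lost information when the second measurement may depend on the first outcome. Define

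$$\Phi(x):=\sup\{I_{\mathcal C}(\rho)-L_{\mathcal C}(\rho)\;:\;L_{\mathcal C}(\rho)\le x\},\tag{2}$$

where the supremum runs over all states and measurements in all finite dimensions. We show that $\Phi$ is finite and find its asymptotics at both ends:

$$\Phi(x)\sim x\,\frac{\ln(1/x)}{\ln\ln(1/x)}\quad(x\to0),\qquad \Phi(x)=\ln\frac{e^3x}{4\pi^2}+o(1)\quad(x\to\infty).$$

Thus $L_{\mathcal C}$ controls the lost information uniformly in the dimension, although it does not do so up to a constant factor.

The question turns out to concern the measured, Umegaki, and Belavkin–Staszewski relative entropies, $D_{\mathbb M}\le D\le\widehat D$ [6, 7]. For faithful states each inequality is an equality exactly when the states commute [8, 9]. We show that $\Phi$ is the optimal function in

$$D-D_{\mathbb M}\le\Phi(\widehat D-D).\tag{3}$$

The closest earlier estimates depend on the dimension or on a spectrum. Pinching bounds $D-D_{\mathbb M}$ by the logarithm of the number of eigenvalues of the reference state, or by a double logarithm of its condition number plus a constant [6, 10, 11]. Approximate recovery [12, 13] and Fannes' inequality give $I_{\mathcal C}=O(\sqrt L\ln(d/L))$ for small $L$ in dimension $d$. Upper bounds on $\widehat D-D$ appear in [14], whereas (3) requires lower bounds. Dimension-free comparisons are known for smoothed divergences [15, 16]. To our knowledge, no inequality of the form (3) was known.

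Section 2 fixes notation, and Section 3 states the main results. Sections 4 and 5 prove the upper bounds for small and large loss. Section 6 constructs the matching examples. Three auxiliary proofs are in the appendices.

## 2 Definitions and notation

All Hilbert spaces are finite dimensional, and $u=\mathbb 1/d$. A *coarse-graining* is a quantum instrument $\mathcal C=\{\mathcal A_i\}$, with POVM $\Pi_i=\mathcal A_i^\dagger(\mathbb 1)$. It is of *Lüders type* if $\mathcal A_i(\bullet)=\sqrt{\Pi_i}\bullet\sqrt{\Pi_i}$. With $p_i=\operatorname{Tr}[\Pi_i\rho]$ and $V_i=\operatorname{Tr}\Pi_i$, the observational entropy is $S_{\mathcal C}(\rho)=-\sum_ip_i\ln(p_i/V_i)$. The post-measurement states are $\rho_i=\mathcal A_i(\rho)/p_i$ and $u_i=\mathcal A_i(\mathbb 1)/V_i$.

**Definition 1 (Lost information).** We set
$$I_{\mathcal C}(\rho):=\inf S_{\{\mathcal B_{j|i}\circ\mathcal A_i\}_{i,j}}(\rho)-S(\rho),$$
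where the infimum is over all choices of a second instrument $\{\mathcal B_{j|i}\}_j$ for each outcome $i$.

*Remark 1.* In [1] the second instrument does not depend on $i$. Definition 1 is the quantity of [1] for the instrument that keeps a copy of $i$ in its output; such conditional sequences are also used in [5]. The quantity of [1] is at least $I_{\mathcal C}$, so our lower bounds apply to it too.

Upper bounds need the feed-forward, as a standard locking example shows (compare [17]). Let $\rho$ be a pure state of qubits, and let $\mathcal A_i=U_i\bullet U_i^\dagger/n$, where $U_i$ runs over the $n$ Clifford unitaries. Then $L_{\mathcal C}=0$. For a fixed second POVM $\{M_j\}$, Jensen's inequality and the 2-design property show that the observational entropy is at least
$$-\ln\sum_{i,j}\frac{\operatorname{Tr}[M_jU_i\rho U_i^\dagger]^2}{n\operatorname{Tr}M_j}\ge\ln\frac{d+1}2 .$$

For a state $\alpha$ and an operator $\beta>0$, let
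$$D(\alpha\|\beta)=\operatorname{Tr}[\alpha(\ln\alpha-\ln\beta)],\qquad \widehat D(\alpha\|\beta)=\operatorname{Tr}[\alpha\ln(\alpha^{1/2}\beta^{-1}\alpha^{1/2})]=\operatorname{Tr}[\beta F\ln F],$$
where $F=\beta^{-1/2}\alpha\beta^{-1/2}$. Let $D_{\mathbb M}(\alpha\|\beta)$ be the supremum over POVMs of the classical relative entropy of the outcomes. If $\beta$ is singular and its support contains that of $\alpha$, we restrict to the support of $\beta$. The two gaps are
$$G(\alpha,\beta):=D-D_{\mathbb M}\ge0,\qquad\Lambda(\alpha,\beta):=\widehat D-D\ge0 .$$
Both are continuous in $\alpha$ and unchanged by rescaling $\beta$.

We use the following known facts.

- $D$ is jointly convex. Both $D$ and $\widehat D$ decrease under channels, and they agree on commuting arguments [8].
- $D_{\mathbb M}$ is attained by measuring in an orthonormal basis, and [9]
$$D_{\mathbb M}(\alpha\|\beta)=\sup_{\omega>0}\{\operatorname{Tr}[\alpha\ln\omega]+1-\operatorname{Tr}[\beta\omega]\}.\tag{4}$$
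- The functional $\mathcal K(A,M)=\int_0^\infty\operatorname{Tr}[A(M+r)^{-1}A(M+r)^{-1}]\,dr$ is jointly convex in $A=A^\dagger$ and $M>0$ [18]. It is homogeneous of degree one, and hence subadditive.

For a unit vector $\psi$ we regard $X:=-\ln\beta$ as a random variable, with expectation $\mathbb E$ taken in $\psi$. Then $D(\psi\|\beta)=\mathbb EX$ and $\widehat D(\psi\|\beta)=\ln\mathbb Ee^X$. Finally, $H$ denotes Shannon entropy, and
$$\gamma:=2\ln(2\pi/e)\approx1.676 .$$

## 3 The lost information's converse inequality

**Theorem 1 (Sharp bounds on lost information).** *The function $\Phi$ of (2) is finite, so every state and coarse-graining satisfy*
$$L_{\mathcal C}(\rho)\le I_{\mathcal C}(\rho)\le L_{\mathcal C}(\rho)+\Phi(L_{\mathcal C}(\rho)).$$
*Moreover:*

*(a) As $x\to0$, $\ \Phi(x)=(1+o(1))\,x\ln(1/x)/\ln\ln(1/x)$. Pure qubit states and two-outcome Lüders instruments attain this asymptotic. For all $0<x\le1$, $\ \Phi(x)\le x(\ln(1/x)+16)$.*

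*(b) As $x\to\infty$, $\ \Phi(x)=\ln x+1-\gamma+o(1)$. Pure states and Lüders instruments attain this asymptotic.*

*(c) The supremum of $I_{\mathcal C}-L_{\mathcal C}$ over inputs of dimension $d$ is $\ln\ln d-\gamma+o(1)$ as $d\to\infty$.*

The link with relative entropies comes from the output states
$$\alpha=\sum_i\mathcal A_i(\rho)\otimes|i\rangle\langle i|,\qquad\beta=\sum_i\mathcal A_i(u)\otimes|i\rangle\langle i|.\tag{5}$$
We have $S(\rho)=\ln d-D(\rho\|u)$ and $D(\alpha\|\beta)=\ln d-S_{\mathcal C}(\rho)+\sum_ip_iD(\rho_i\|u_i)$. Also, any measurement of (5) can be refined to one that first reads $i$. Therefore
$$L_{\mathcal C}(\rho)=D(\rho\|u)-D(\alpha\|\beta),\qquad I_{\mathcal C}(\rho)-L_{\mathcal C}(\rho)=G(\alpha,\beta)=\sum_ip_i\,G(\rho_i,u_i).\tag{6}$$

*Remark 2.* It is suggested in [1] that (1) may be negative. Equation (6) and data processing show that it never is. By the Hiai–Petz theorem [6], $L_{\mathcal C}$ is the lost information per copy when the second measurement acts jointly on many copies. So $\Phi$ measures the largest cost of measuring one copy at a time.

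**Theorem 2 (Three relative entropies).** *For every $x\ge0$,*
$$\Phi(x)=\sup\{G(\alpha,\beta):\Lambda(\alpha,\beta)\le x\},$$
*where the supremum is over pairs of states with $\beta>0$ in all finite dimensions. If $\alpha$ is a pure state on $\mathbb C^n$, $n\ge2$, then in every dimension $d\ge e^{\widehat D(\alpha\|\beta)}+n$ there are a pure state $\rho$ and a Lüders instrument with $L_{\mathcal C}(\rho)=\Lambda(\alpha,\beta)$ and $I_{\mathcal C}(\rho)-L_{\mathcal C}(\rho)=G(\alpha,\beta)$.*

The proof is in Appendix A. All upper bounds below reduce to pure states by the following observation.

**Lemma 1.** *$G(\alpha,\beta)$ is convex in $\alpha$.*

*Proof.* By (4),
$$G(\alpha,\beta)=\inf_{\omega>0}\{D(\alpha\|\omega)+\operatorname{Tr}[\beta\omega]-1\}-\operatorname{Tr}[\alpha\ln\beta].$$
The expression in braces is jointly convex in $(\alpha,\omega)$, so its infimum over $\omega$ is convex in $\alpha$. ∎

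## 4 Coarse-grainings with small loss

We first show that $\Lambda$ controls the coherence of $\alpha$ between the eigenspaces of $\beta$. Write $\beta=\sum_ke^{-X_k}|k\rangle\langle k|$, and put
$$Q_{kl}=|\langle k|\sqrt\alpha|l\rangle|^2,\qquad\phi(w)=\frac w2\coth\frac w2-1 .$$
The matrix $Q$ is a symmetric probability distribution.

**Theorem 3 (Coherence bound).** *For every state $\alpha$ and every $\beta>0$,*
$$\Lambda(\alpha,\beta)\ge\sum_{k,l}Q_{kl}\,\phi(X_k-X_l).$$

*Proof.* By continuity, assume $\alpha>0$. Put $B=\beta^{-1}$ and $R=(B+t)^{-1}$, and let
$$\Lambda_t:=\Lambda(\alpha,R)=\operatorname{Tr}\big[\alpha\big(\ln(\sqrt\alpha B\sqrt\alpha+t\alpha)-\ln\alpha-\ln(B+t)\big)\big].$$
Then $\Lambda_0=\Lambda(\alpha,\beta)$, and $\Lambda_t\to\Lambda(\alpha,\mathbb 1)=0$ as $t\to\infty$. Differentiating gives
$$-\Lambda_t'=\operatorname{Tr}[\alpha R]-\mathcal K(\alpha,\ t\alpha+\sqrt\alpha B\sqrt\alpha).$$
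Since $tR+BR=\mathbb 1$, subadditivity bounds the last term by
$$t\,\mathcal K(\sqrt\alpha R\sqrt\alpha,\ \alpha)+\mathcal K(\sqrt\alpha BR\sqrt\alpha,\ \sqrt\alpha B\sqrt\alpha).$$

For the first summand, work in an eigenbasis of $\alpha$, with eigenvalues $a_i$. The logarithmic mean dominates the geometric mean, so
$$\mathcal K(\sqrt\alpha R\sqrt\alpha,\alpha)=\sum_{i,j}|R_{ij}|^2a_ia_j\frac{\ln a_i-\ln a_j}{a_i-a_j}\le\operatorname{Tr}[\sqrt\alpha R\sqrt\alpha R].$$

For the second summand, let $B_k,R_k$ be the eigenvalues of $B,R$ at $|k\rangle$, and put $\alpha_k=\sqrt\alpha|k\rangle\langle k|\sqrt\alpha+\xi\mathbb 1$ with $\xi>0$. Subadditivity and the identity $\mathcal K(cM,M)=c^2\operatorname{Tr}M$ give
$$\mathcal K\Big(\sum_kR_kB_k\alpha_k,\sum_kB_k\alpha_k\Big)\le\sum_kR_k^2B_k\operatorname{Tr}\alpha_k .$$
Letting $\xi\to0$, the second summand is at most $\operatorname{Tr}[\alpha BR^2]$.

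Using $R-BR^2=tR^2$, we arrive at
$$-\Lambda_t'\ge t\big(\operatorname{Tr}[\alpha R^2]-\operatorname{Tr}[\sqrt\alpha R\sqrt\alpha R]\big)=\frac t2\sum_{k,l}Q_{kl}(R_k-R_l)^2 .$$
The right side is $t$ times the Wigner–Yanase skew information [19] of $R$. Now integrate over $t$, using
$$\int_0^\infty t\Big(\frac1{a+t}-\frac1{b+t}\Big)^2dt=\frac{a+b}{a-b}\ln\frac ab-2=2\phi\Big(\ln\frac ab\Big).\qquad∎$$

Next we construct a measurement for a pure state. Let $\chi(z)=e^{-z}-1+z$. Given $\lambda\ge0$ and $W>2$, define
$$\Gamma(z)=\begin{cases}\chi(z),&z\ge-W,\\ \lambda+|z|+2,&z<-W.\end{cases}$$

**Lemma 2.** *For every unit vector $\psi$ and every real $c$, $\ G(\psi,\beta)\le e^{-\lambda}+\mathbb E\,\Gamma(X-c)$.*

*Proof.* Define the integer observable $K$ by $K=0$ where $X-c\ge-W$, and $K=\lceil c-X\rceil$ elsewhere. Let $P_k$ be its spectral projections, and let $w_k=\|P_k\psi\|^2$. Measure $K$, and on outcome $k$ test for the unit vector along $P_k\psi$. This shows that
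$$D_{\mathbb M}(\psi\|\beta)\ge\sum_kw_k\ln\frac{w_k}{\mathbb E[e^{-X}|K=k]} .$$
Hence
$$G(\psi,\beta)\le H(K)+\sum_kw_k\big\{\mathbb E[X|K=k]+\ln\mathbb E[e^{-X}|K=k]\big\}.$$
The expression in braces is unchanged when $X$ is replaced by $X-c+k$. By $\ln y\le y-1$, it is at most $\mathbb E[\chi(X-c+k)|K=k]$. For $k\ge1$ this is at most $1$, because $X-c+k\in[0,1)$.

Gibbs' inequality, with weights $1$ for $k=0$ and $e^{-\lambda-k}$ for $k\ge1$, gives
$$H(K)\le\mathbb E[(\lambda+K)\mathbf 1_{K\ge1}]+e^{-\lambda}.$$
Since $K\le|X-c|+1$, the claim follows. ∎

*Proof of the upper bounds in Theorem 1(a).* Decompose $\alpha=\sum_lr_l|\psi_l\rangle\langle\psi_l|$ with $\sqrt{r_l}\,\psi_l=\sqrt\alpha|l\rangle$. Then $r_l|\langle k|\psi_l\rangle|^2=Q_{kl}$. Apply Lemma 2 to $\psi_l$ with $c=X_l$, and then apply Lemma 1. Because $Q$ is symmetric,
$$G(\alpha,\beta)\le e^{-\lambda}+\sum_{k,l}Q_{kl}\,\overline\Gamma(|X_k-X_l|),\qquad\overline\Gamma(w):=\tfrac12\big(\Gamma(w)+\Gamma(-w)\big).$$

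We compare $\overline\Gamma$ with $\phi$. For $w>W$ we have $\overline\Gamma(w)\le\lambda/2+w+1$ and $\phi(w)\ge w/2-1$. Hence
$$\frac{\overline\Gamma(w)}{\phi(w)}\le2+\frac{\lambda+6}{W-2}.$$
For $0<w\le W$ we have $\overline\Gamma(w)=2\sinh^2(w/2)$, while
$$\phi(w)=\sum_{n\ge1}\frac{2w^2}{w^2+4\pi^2n^2}\ge\frac{w^2/12}{1+w^2/4\pi^2}.$$
So in this range
$$\frac{\overline\Gamma(w)}{\phi(w)}\le A(W):=24\Big(1+\frac{W^2}{4\pi^2}\Big)\frac{\sinh^2(W/2)}{W^2}.$$
Theorems 2 and 3 now yield, for all $x\ge0$,
$$\Phi(x)\le e^{-\lambda}+\max\Big\{A(W),\ 2+\frac{\lambda+6}{W-2}\Big\}\,x .\tag{7}$$

In particular $\Phi$ is finite, and $\Phi(0)=0$. For $0<x\le1$ take $\lambda=\ln(1/x)$. The choice $W=3$ gives $\Phi(x)\le x(\lambda+16)$, since $A(3)<15$. As $x\to0$, take instead $W=\ln\lambda-2\ln\ln\lambda$. Then $A(W)=O(e^W)=O(\lambda/\ln^2\lambda)$, and (7) becomes $\Phi(x)\le(1+o(1))\,x\lambda/\ln\lambda$. ∎

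## 5 Coarse-grainings with large loss

The constant $\gamma$ comes from the logistic density
$$\nu(t)=\frac{\pi}{2\cosh^2\pi t},\qquad-\int\nu\ln\nu=2-\ln2\pi,\qquad\int\nu(t)e^{iwt}dt=\frac{w/2}{\sinh(w/2)}.$$
It enters through Hirschman's interpolation theorem [20], as in the work on recoverability and multivariate trace inequalities [12, 13]. The following variant of that argument serves for both our upper and our lower bounds.

**Lemma 3.** *Let $\psi$ be a unit vector, $Y$ a Hermitian operator, and $\{e_j\}$ an orthonormal basis. With $P_j=|\langle e_j|\psi\rangle|^2$,*
$$\langle\psi|Y|\psi\rangle\le\int\nu(t)\sum_{j:P_j>0}P_j\ln\frac{|\langle e_j|e^{(1/2+it)Y}\psi\rangle|^2}{P_j}\,dt .$$

**Lemma 4.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$, and let $v:\mathbb R\to[0,\infty)$ be $\epsilon$-Lipschitz with $e^{-v}$ integrable. Then for every unit vector $\psi$ and every real $c$,*
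$$G(\psi,\beta)\le\frac{\mathbb E\,v(X-c)}{1-\epsilon}+\ln\int e^{-v}-\gamma+C\epsilon .$$

These lemmas are proved in Appendices B and C.

*Proof of the upper bound in Theorem 1(b).* We first treat a pure state. Let $0<a\le1/4$ and $\epsilon=\sqrt a$. Take $v(y)=a\,y_-+\epsilon\,y_+$, where $y_\pm=\max(\pm y,0)$, and take $c=\ln\mathbb Ee^X$. Then $\mathbb E(X-c)_+\le\mathbb Ee^{X-c}=1$ and $\mathbb E(X-c)=-\Lambda(\psi,\beta)$. Hence $\mathbb E(X-c)_-\le\Lambda(\psi,\beta)+1$. Also $\int e^{-v}=(1+\sqrt a)/a$. Lemma 4 gives
$$G(\psi,\beta)\le m\,\Lambda(\psi,\beta)+b,\qquad m=\frac a{1-\sqrt a}\le\frac12,\qquad b=\ln\frac1a-\gamma+C'\sqrt a,\tag{8}$$
with an absolute constant $C'$.

For mixed states we use a duality. By continuity, assume $\alpha>0$, and put $\beta'=\sqrt\alpha\,\beta^{-1}\sqrt\alpha$. The map $\beta\mapsto\beta'$ is an involution. It preserves
$$\Lambda:=\Lambda(\alpha,\beta)=\operatorname{Tr}[\alpha(\ln\beta+\ln\beta'-\ln\alpha)].$$
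Let $\{e_j\}$ be a basis attaining $D_{\mathbb M}(\alpha\|\beta')$. Decompose $\alpha$ by $\sqrt{r_j}\,\psi_j=\sqrt\alpha\,e_j$. Then $r_j=\langle e_j|\alpha|e_j\rangle$ and $r_j\langle\psi_j|\beta^{-1}|\psi_j\rangle=\langle e_j|\beta'|e_j\rangle$, so
$$\sum_jr_j\Lambda(\psi_j,\beta)=-D_{\mathbb M}(\alpha\|\beta')+\operatorname{Tr}[\alpha\ln\beta]=\Lambda+G(\alpha,\beta').$$
Lemma 1 and (8) imply
$$G(\alpha,\beta)\le m\big(\Lambda+G(\alpha,\beta')\big)+b .$$
The same inequality holds with $\beta$ and $\beta'$ exchanged. The larger of the two gaps is therefore at most $(m\Lambda+b)/(1-m)$. For $\Lambda\le x$ and $x\ge4$, choose $a=1/x$. By Theorem 2,
$$\Phi(x)\le\ln x+1-\gamma+O(x^{-1/2}).\qquad∎$$

*Proof of the upper bound in Theorem 1(c).* The states (5) satisfy $\alpha\le d\beta$, because $\rho\le du$. Let $\alpha=\sum_lr_l|\psi_l\rangle\langle\psi_l|$ be a spectral decomposition with all $r_l>0$. Let $Z$ be the random variable obtained by choosing $l$ with probability $r_l$ and measuring $X+\ln r_l$ in $\psi_l$. Then
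$$\mathbb Ee^{-Z}=\sum_l\langle\psi_l|\beta|\psi_l\rangle\le1,\qquad\mathbb Ee^Z=\sum_lr_l^2\langle\psi_l|\beta^{-1}|\psi_l\rangle\le d .$$
The second bound uses $r_l|\psi_l\rangle\langle\psi_l|\le d\beta$.

Take $v(y)=\epsilon\operatorname{dist}(y,[0,\ln d])$. Since $v(y)\le\epsilon(e^{-y}+e^y/d)$, we have $\mathbb Ev(Z)\le2\epsilon$. Lemma 1, together with Lemma 4 for $c=-\ln r_l$, gives
$$G(\alpha,\beta)\le\ln(\ln d+2/\epsilon)-\gamma+O(\epsilon).$$
Choose $\epsilon=(\ln d)^{-1/2}$ and use (6). ∎

## 6 Achievability of the bounds

One family of states gives all three lower bounds. For $\delta>0$ put $T=2\pi/\delta$, and define
$$\nu_T(t)=\sum_{m\in\mathbb Z}\nu(t+mT),\qquad\Xi(\delta)=\int_0^T\nu_T\ln(T\nu_T)\,dt .$$
We have $\Xi(\delta)=\ln T+\int_{\mathbb R}\nu\ln\nu_T$. As $T\to\infty$, the functions $\nu_T\ge\nu$ are uniformly bounded and converge pointwise to $\nu$. Dominated convergence gives
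$$\Xi(\delta)=\ln(1/\delta)+\gamma+o(1)\qquad(\delta\to0).\tag{9}$$
On the other hand, $\ln y\le y-1$ and Parseval's identity give
$$\Xi(\delta)\le2\sum_{m\ge1}\Big(\frac{m\delta/2}{\sinh(m\delta/2)}\Big)^2=O(\delta^2e^{-\delta})\qquad(\delta\to\infty).\tag{10}$$

**Theorem 4 (Ladder states).** *Let $w_0,\dots,w_{n-1}>0$ be a probability distribution, and put*
$$\psi=\sum_k\sqrt{w_k}\,|k\rangle,\qquad\beta=\sum_kw_ke^{\delta k}|k\rangle\langle k| .$$
*Then, with $\bar k=\sum_kkw_k$,*
$$G(\psi,\beta)\ge H(w)-\Xi(\delta),\qquad\Lambda(\psi,\beta)\le\delta\bar k-H(w)-\ln(1-e^{-\delta}).$$

*Proof.* We have $D=H(w)-\delta\bar k$ and $\widehat D=\ln\sum_ke^{-\delta k}$, which gives the bound on $\Lambda$.

Let $\{e_j\}$ attain $D_{\mathbb M}(\psi\|\beta)$, and take $Y=\delta\sum_kk|k\rangle\langle k|$. The function $g_j(t)=|\langle e_j|e^{(1/2+it)Y}\psi\rangle|^2$ has period $T$. Its mean over a period is $q_j:=\langle e_j|\beta|e_j\rangle$. By Jensen's inequality,
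$$\int_{\mathbb R}\nu\ln g_j=\Xi(\delta)+\int_0^T\nu_T\ln\frac{g_j}{T\nu_T}\le\Xi(\delta)+\ln q_j .$$
Lemma 3 now gives
$$\delta\bar k\le\Xi(\delta)-\sum_jP_j\ln\frac{P_j}{q_j}=\Xi(\delta)-D_{\mathbb M}(\psi\|\beta),$$
which is the bound on $G$. ∎

*Proof of the lower bound in Theorem 1(a).* Let $\rho$ be the pure state $\sqrt{1-\epsilon}\,|0\rangle+\sqrt\epsilon\,|1\rangle$. Let $\mathcal C$ be the Lüders instrument with
$$\Pi_1=\operatorname{diag}(\eta,1),\qquad\Pi_2=\operatorname{diag}(1-\eta,0).$$
Then $p_1=\eta(1-\epsilon)+\epsilon$. Writing $h$ for the binary entropy, (6) gives
$$L_{\mathcal C}(\rho)=h(p_1)-(1-\epsilon)h(\eta)\le\epsilon\ln(1/\eta).$$
The inequality follows from $h(p_1)\le-p_1\ln\eta-(1-p_1)\ln(1-\eta)$.

After outcome 2 we have $\rho_2=u_2$. After outcome 1, the pair $(\rho_1,u_1)$ is, up to normalization, a ladder state with $n=2$, $w_1=\epsilon/p_1$, and $e^\delta=(1-\epsilon)/\epsilon$. By (6) and Theorem 4,
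$$I_{\mathcal C}(\rho)-L_{\mathcal C}(\rho)\ge\epsilon\ln(p_1/\epsilon)-p_1\Xi(\delta).$$

Given a small $x$, choose
$$\lambda=\ln(1/x),\qquad\eta=\frac1{\lambda\ln\lambda},\qquad\epsilon=\frac x{\ln(1/\eta)} .$$
Then $L_{\mathcal C}(\rho)\le x$. As $x\to0$ we have $p_1\sim\eta$, $\delta\sim\lambda$, and $\ln(p_1/\epsilon)\sim\lambda$. By (10), $p_1\Xi(\delta)=O(\eta\lambda^2\epsilon)=o(\epsilon\lambda)$. Therefore
$$I_{\mathcal C}(\rho)-L_{\mathcal C}(\rho)\ge(1-o(1))\,\epsilon\lambda=(1-o(1))\,\frac{x\lambda}{\ln\lambda}.\qquad∎$$

*Remark 3.* The ratio $I_{\mathcal C}/L_{\mathcal C}$ is thus unbounded already for one qubit. Outcome 2 leaves nothing to be learned, so in this example Definition 1 agrees with the definition of [1].

*Proof of the lower bounds in Theorem 1(b) and (c).* Fix $\delta>0$. By Theorem 2, every ladder state is realized by a pure input and a Lüders instrument.

For (b), the geometric distribution on $\{0,1,2,\dots\}$ with mean $M=x/\delta$ has entropy
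$$\ln M+(M+1)\ln(1+1/M)>\ln M+1 .$$
Condition it on $k<n$, with $n$ large. This gives a distribution $w$ with $\bar k\le M$ and $H(w)\ge\ln M+1$. For all large $x$, Theorem 4 then gives $\Lambda\le x$ and
$$G\ge\ln x+1-\ln\delta-\Xi(\delta).$$
Let $x\to\infty$, and then let $\delta\to0$ using (9).

For (c), take $w$ uniform on $n=\lfloor\delta^{-1}\ln d\rfloor$ points. After normalizing $\beta$,
$$e^{\widehat D}=\frac1n\sum_ke^{\delta k}\sum_ke^{-\delta k}\le\frac{d}{n(1-e^{-\delta})^2}.$$
So $e^{\widehat D}+n\le d$ for large $d$, and the pair is realized in dimension $d$. Its gap is at least
$$\ln n-\Xi(\delta)=\ln\ln d-\ln\delta-\Xi(\delta)-o(1).$$
Let $d\to\infty$, and then let $\delta\to0$. ∎

## 7 Conclusion

When the second measurement may depend on the first outcome, the computable bound of [1] determines the lost information up to an error that does not depend on the dimension. We found the worst-case error to leading order for small loss, and up to a vanishing term for large loss. By Theorem 2, these results also describe how far the Umegaki relative entropy can lie above the measured one when it lies close to the Belavkin–Staszewski one.

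We have not determined $\Phi$ at intermediate values. Pure states are asymptotically extremal at both ends, and we do not know whether their direct sums are extremal throughout.

## Appendix A: Proof of Theorem 2

For the states (5), data processing gives $\widehat D(\alpha\|\beta)\le\widehat D(\rho\|u)=D(\rho\|u)$. By (6), $\Lambda(\alpha,\beta)\le L_{\mathcal C}(\rho)$. Hence $\Phi(x)$ is at most the stated supremum.

For the converse we implement Matsumoto's reverse test [21] by a Lüders instrument. Given states $\alpha,\beta$ on $\mathbb C^n$ with $\beta>0$, write
$$F=\beta^{-1/2}\alpha\beta^{-1/2}=\sum_kf_k|k\rangle\langle k|,\qquad q_k=\langle k|\beta|k\rangle .$$
Then $\sum_kf_kq_k=1$. Choose a real $N>0$ and integers $m_k\ge Nq_k$. Put $Z=\sum_kf_km_k$ and $\kappa=N/Z\le1$. On $\bigoplus_k\mathbb C^{m_k}$ define
$$\rho=Z^{-1}\bigoplus_kf_k\mathbb 1_{m_k}.$$

Let $a$ run over all choices of a sign $s_k$ and an index $a_k\in\{1,\dots,m_k\}$ for each $k$, and let $M$ be the number of choices. The isometries $J_a|k\rangle=s_k|k,a_k\rangle$ satisfy $\rho J_a=J_aF/Z$. Set
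$$\Pi_a=\frac NM\,J_a\beta J_a^\dagger .$$
Averaging over the signs removes the off-diagonal terms, so
$$\sum_a\Pi_a=\bigoplus_k\frac{Nq_k}{m_k}\mathbb 1_{m_k}\le\mathbb 1 .$$
Complete the POVM by an element $\Pi_0$. It commutes with $\rho$.

For the associated Lüders instrument,
$$\sqrt{\Pi_a}\,\rho\sqrt{\Pi_a}=\frac\kappa M\,J_a\alpha J_a^\dagger .$$
Thus each outcome $a$ leaves a copy of the pair $(\alpha,\beta)$, while outcome $0$ leaves a commuting pair. By (6), $I_{\mathcal C}-L_{\mathcal C}=\kappa\,G(\alpha,\beta)$.

Extending the formula for $D$ to unnormalized arguments, (6) also gives
$$L_{\mathcal C}(\rho)=\sum_i\Big\{\operatorname{Tr}[\Pi_i\rho\ln\rho]-D\big(\sqrt{\Pi_i}\,\rho\sqrt{\Pi_i}\,\big\|\,\Pi_i\big)\Big\}.$$
The term $i=0$ vanishes. Each other term equals
$$\frac\kappa M\Big\{\big(\widehat D(\alpha\|\beta)-\ln Z\big)-\big(D(\alpha\|\beta)-\ln Z\big)\Big\}.$$
Hence $L_{\mathcal C}=\kappa\,\Lambda(\alpha,\beta)\le\Lambda(\alpha,\beta)$. Taking $m_k=\lceil Nq_k\rceil$ and $N\to\infty$ makes $\kappa\to1$, which proves the converse.

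If $\alpha$ is pure, $F$ has a single nonzero eigenvalue $f_1=e^{\widehat D(\alpha\|\beta)}=1/q_1$. Take $N=f_1$ and $m_1=1$. Then $\rho$ is pure and $\kappa=1$. The other $m_k$ can be chosen to give any total dimension $d\ge N+n$. ∎

## Appendix B: Proof of Lemma 3

Hirschman's theorem [20] (see also [13]) states the following. If $f$ is bounded and continuous on the strip $0\le\operatorname{Re}z\le1/2$ and holomorphic inside it, then for $0<\theta<1$,
$$\ln|f(\theta/2)|\le\int\Big[(1-\theta)\,\nu_{1-\theta}(t)\ln|f(it)|+\theta\,\nu_\theta(t)\ln|f(\tfrac12+it)|\Big]dt .$$
Here
$$\nu_\theta(t)=\frac{\sin\pi\theta}{\theta(\cosh2\pi t+\cos\pi\theta)}$$
is a probability density, and it converges pointwise to $\nu$ as $\theta\to0$.

Put $f_j(z)=\langle e_j|e^{zY}\psi\rangle$ and
$$\Sigma(z)=\sum_{j:P_j>0}P_j\ln\frac{|f_j(z)|^2}{P_j}.$$
By Jensen's inequality, $\Sigma(z)\le\ln\|e^{zY}\psi\|^2$. So $\Sigma$ is bounded above on the strip, and $\Sigma(it)\le0$. Applying Hirschman's theorem to each $f_j$ gives
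$$\theta^{-1}\Sigma(\theta/2)\le\int\nu_\theta(t)\,\Sigma(\tfrac12+it)\,dt .$$

Now let $\theta\to0$. Since $\Sigma(0)=0$, the left side tends to
$$\sum_j\frac d{d\theta}|f_j(\theta/2)|^2\Big|_{\theta=0}=\frac d{d\theta}\langle\psi|e^{\theta Y}|\psi\rangle\Big|_{\theta=0}=\langle\psi|Y|\psi\rangle .$$
The indices with $P_j=0$ may be included in this sum because their derivatives vanish. By Fatou's lemma applied to $\sup\Sigma-\Sigma$, the upper limit of the right side is at most $\int\nu(t)\,\Sigma(\frac12+it)\,dt$. ∎

## Appendix C: Proof of Lemma 4

Rescale $\beta$ so that $c=0$. The map $y\mapsto y+v(y)$ is an increasing bijection of $\mathbb R$. We can therefore define $Y$, as a function of $X$, by
$$X=Y+v(Y).$$
The Lipschitz condition gives $v(Y)\le v(X)+\epsilon v(Y)$, that is, $v(Y)\le v(X)/(1-\epsilon)$.

The function $g=e^{-v/2}$ is square integrable, and $|g'|\le\epsilon g/2$ almost everywhere. Hence $g(y)=\int f(s)e^{isy}ds$ for all $y$, where $f$ is integrable and
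$$\int|f|^2=\frac1{2\pi}\int e^{-v},\qquad\int s^2|f(s)|^2ds\le\frac{\epsilon^2}4\int|f|^2 .\tag{11}$$

**The trial operator.** Define a probability density and a family of vectors by
$$\mu(s)=(1-\epsilon)\nu(s)+\frac{\epsilon}{\pi(1+s^2)},\qquad\zeta_s=e^{X/2+isY}\psi .$$
For $\xi>0$ let
$$\omega=\int\mu(s)|\zeta_s\rangle\langle\zeta_s|\,ds+\xi\mathbb 1 .$$
Since $\langle\zeta_s|\beta|\zeta_s\rangle=1$, formula (4) gives
$$D_{\mathbb M}(\psi\|\beta)\ge\langle\psi|\ln\omega|\psi\rangle-\xi\operatorname{Tr}\beta .\tag{12}$$

Put $\psi_t=e^{(1/2+it)Y}\psi$. Apply Lemma 3 in an eigenbasis of $\omega$, with eigenvalues $\omega_j$. Jensen's inequality gives
$$\sum_{j:P_j>0}P_j\ln\frac{|\langle e_j|\psi_t\rangle|^2}{\omega_jP_j}\le\ln\langle\psi_t|\omega^{-1}|\psi_t\rangle,$$
and so
$$\mathbb EY\le\langle\psi|\ln\omega|\psi\rangle+\int\nu(t)\ln\langle\psi_t|\omega^{-1}|\psi_t\rangle\,dt .\tag{13}$$

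**Estimating the last term.** We have $\psi_t=g(Y)\zeta_t=\int f(s)\zeta_{t+s}\,ds$. By Cauchy–Schwarz,
$$|\psi_t\rangle\langle\psi_t|\le\Theta(t)\,\omega,\qquad\Theta(t):=\int\frac{|f(s)|^2}{\mu(t+s)}\,ds .$$
Thus $\langle\psi_t|\omega^{-1}|\psi_t\rangle\le\Theta(t)$.

For all real $s$ and $t$,
$$\frac{\nu(t)}{\mu(t+s)}\le\frac{1+e^{2\pi}|s|}{1-\epsilon}+\frac{2\pi^2s^2}{\epsilon}.$$
For $|s|\le1$ this follows from $\mu\ge(1-\epsilon)\nu$ and $|(\ln\nu)'|\le2\pi$. For $|s|>1$ it follows from the Cauchy term of $\mu$, together with $1+(t+s)^2\le4s^2(1+t^2)$ and $(1+t^2)\nu(t)\le\pi/2$.

Integrating against $|f(s)|^2$ and using (11), we obtain, for an absolute constant $C$,
$$\Theta(t)\le\frac{1+C\epsilon}{2\pi\nu(t)}\int e^{-v}.$$
Consequently
$$\int\nu\ln\Theta\le\ln\int e^{-v}-\ln2\pi+(2-\ln2\pi)+C\epsilon=\ln\int e^{-v}-\gamma+C\epsilon .$$

Combine this with (12) and (13), and let $\xi\to0$. Since $D(\psi\|\beta)=\mathbb EY+\mathbb Ev(Y)$, we conclude that
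$$G(\psi,\beta)\le\mathbb Ev(Y)+\ln\int e^{-v}-\gamma+C\epsilon .$$
The bound $v(Y)\le v(X)/(1-\epsilon)$ completes the proof. ∎
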